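\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage{hyperref}

\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cM}{\mathcal M}
\newcommand{\cO}{\mathcal O}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cX}{\mathcal X}
\newcommand{\bE}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\bpi}{{\bm\pi}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\rad}{\mathrm{rad}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Reg}{\cR_{\mathrm{reg}}}
\newcommand{\Vio}{\cC_{\mathrm{reg}}}
\newcommand{\fR}{\mathsf R}
\newcommand{\fG}{\mathsf G}
\newcommand{\fI}{\mathsf I}
\newcommand{\fZ}{\mathsf Z}
\newcommand{\fW}{\mathsf W}
\newcommand{\fO}{\mathsf O}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
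\newtheorem{definition}{Definition}[section]

\title{The Optimal Exponent for Reinforcement Learning\\
with Stepwise Fairness Constraints Is $(\sqrt3-1)/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A system that learns while making decisions about people should be nearly fair and nearly optimal in every episode. For tabular reinforcement learning (RL) with stepwise demographic parity or equalized opportunity, Deng et al.\ bound the regret and the fairness violation of episode $k$ at the rate $k^{-1/3}$. They assume that all transition probabilities, and all action probabilities of the optimal policy, are bounded below. We remove the assumption on the optimal policy, remove the polynomial growth in the horizon, and improve the rate to $k^{-(\sqrt3-1)/2}\approx k^{-0.366}$. We prove that this exponent is optimal: any larger one requires a constant or a burn-in that is exponential in the horizon. After an exponential burn-in, the same algorithm attains the rate $k^{-1/2}$.
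\end{abstract}

\section{Introduction}

Decisions about loans, jobs and admissions change the population that receives them. Deng, Sun, Wu, Zhang and Parkes~\cite{deng} formulate this feedback as an episodic RL problem. The decision maker sees an individual's feature but not their qualification, and must satisfy a group fairness constraint at each of $H$ time steps. Their main theorems control each episode separately. With $S$ states, with high probability, every episode $k\ge\widetilde\cO(H^3)$ has
\begin{equation}\label{eq:old}
\text{reward regret }\ \widetilde\cO\big(H^{3/2}S^{1/2}k^{-1/3}\big),\qquad
\text{fairness violation }\ \widetilde\cO\big(H^{1/2}S^{1/2}k^{-1/3}\big).
\end{equation}
Here $\widetilde\cO$ hides logarithms. A guarantee of this form matters when an episode is a cohort of people, because no cohort can be sacrificed to exploration.

The bounds \eqref{eq:old} rest on two conditions: (a) all transition probabilities are at least a constant $C$, and (b) the optimal fair policy takes every action at every feature with probability at least a constant $\tilde C$. Condition (b) is severe. Under demographic parity, it forces the expected gain from a loan at the last step to be the same for every credit score in a group. It also removes the need to explore (Appendix~\ref{app:assumption}).

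We determine the optimal exponent under (a) alone. It is neither $1/3$ nor $1/2$. Our contributions, for both fairness notions, are the following.

1. We give an algorithm whose regret and violation are
$\widetilde\cO\big((kH)^{-(\sqrt3-1)/2}+k^{-1/2}\big)$
in all episodes $k\ge1$ simultaneously (Theorem~\ref{thm:main}). It does not use (b) and does not need to know $C$. The hidden factor is polynomial in $1/C$ and polylogarithmic in $k$, $H$ and the inverse failure probability.

2. We show that the algorithm attains the rate $k^{-1/2}$ after a burn-in exponential in $H$ (Theorem~\ref{thm:fast}). For equalized opportunity, this part uses knowledge of $C$.

3. We prove that no algorithm achieves an exponent above $(\sqrt3-1)/2$ without exponential dependence on $H$, even for fixed $S$ and $C$ (Theorem~\ref{thm:lower} and Corollary~\ref{cor:exp}).

\subsection{Related work}

Liu et al.~\cite{liu18} show that fair decisions can have harmful delayed effects, and Zhang et al.~\cite{zhang} study myopic fair policies in the partially observed model that~\cite{deng} adopts. Satija et al.~\cite{satija} constrain the difference between the groups' returns and obtain zero violation when a strictly fair policy is known in advance. Valdrighi et al.~\cite{valdrighi} study per-step disparities when labels are seen only after acceptance. To our knowledge, \eqref{eq:old} is the best earlier guarantee for the problem considered here.

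Liu, Li, Wang and Yang~\cite{uli} call a bound that holds in all episodes simultaneously a \emph{uniform last-iterate} guarantee. They attain the rate $k^{-1/2}$ in unconstrained tabular MDPs by policy elimination, and show that certain optimistic bandit algorithms do not attain it. Our lower bound applies to every algorithm. For fully observed constrained MDPs, M\"uller et al.~\cite{muller} and Tran et al.~\cite{tran} obtain an $\epsilon$-accurate last iterate from $\widetilde\cO(\epsilon^{-14})$ and $\widetilde\cO(\epsilon^{-6})$ episodes, respectively, under Slater's condition. Square-root bounds on cumulative errors are also known~\cite{efroni,brantley}, recently for linear models without Slater's condition~\cite{strong}. These results do not cover our setting. Our constraints are equalities, equalized opportunity is a ratio constraint, and policies that cannot see the qualification have a non-convex set of occupancy measures.

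Several of our tools are standard: confidence sets of models~\cite{jaksch}, the simulation lemma~\cite{kearns}, sampling uncertain near-optimal candidates in phases~\cite{evendar,uli}, and a logarithmic potential~\cite{abbasi}. Paying for exploration with surplus reward is the idea behind conservative bandits~\cite{wu}. What is new in our algorithm is the source of the surplus, which is an older policy that is slightly unfair.

\section{Preliminaries}

We use the setting of~\cite{deng}. There are two groups $\vartheta\in\{\alpha,\beta\}$ with known proportions $p_\alpha,p_\beta>0$. An individual has a feature $x$ in a finite set $\cX$ and a qualification $y\in\{0,1\}$. The state is $s=(x,y)\in\cS$, and $S=|\cS|=2|\cX|$. The actions are $\cA=\{0,1\}$. We write $[H]=\{1,\dots,H\}$ and $\TV$ for total variation distance.

\subsection{Sequential setting}

A \emph{model} $M$ specifies, for each group, an initial distribution $\mu^\vartheta$, a time-invariant kernel $p^\vartheta(s'|s,a)$, and mean rewards $r^\vartheta(s,a)\in[0,1]$. It is \emph{positive} if all initial and transition probabilities are positive. A policy $\bpi=(\pi^\alpha,\pi^\beta)$ consists of decision rules $\pi^\vartheta_h(a|x)$, $h\in[H]$, which do not depend on $y$. Its value is
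$$J_M(\bpi)=\frac1H\sum_{h=1}^H\sum_\vartheta p_\vartheta\,\bE^{M,\bpi}\big[r^\vartheta(s^\vartheta_h,a^\vartheta_h)\big].$$

\subsection{Fair policies}

The \emph{acceptance rate} of group $\vartheta$ at step $h$ is

(i) $\bP^{M,\bpi}(a^\vartheta_h=1)$ for \emph{demographic parity} (DP);

(ii) $\bP^{M,\bpi}(a^\vartheta_h=1\mid y^\vartheta_h=1)$ for \emph{equalized opportunity} (EqOpt).

\noindent The \emph{gap} at step $h$ is the absolute difference between the two groups' rates. Let $V_M(\bpi)$ be the average of the $H$ gaps. The policy is \emph{fair in $M$} if $V_M(\bpi)=0$, and
$$\OPT(M)=\max\{J_M(\bpi):V_M(\bpi)=0\}.$$
For positive $M$ the maximum is attained, since accepting everyone is fair and $J_M,V_M$ are continuous on a compact set. Let $\bpi_M$ be a maximizer.

\subsection{Episodic RL protocol}

The true model $M^*$ is unknown. In episode $k$ the learner chooses a policy $\bpi_k$, possibly at random, and applies it to one new individual from each group. (The bounds \eqref{eq:old} likewise use only that each group contributes at least one individual. Further individuals can be ignored.) Rewards are drawn independently from fixed distributions on $[0,1]$ with means $r^\vartheta(s,a)$. As in~\cite{deng}, the training data contain the actions, the rewards and the states $s_1,\dots,s_{H+1}$, including the qualifications.

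\section{Learning Algorithms}\label{sec:alg}

Throughout the paper, $\delta\in(0,1)$ and
$$b=\sqrt3-1,\qquad\text{so that}\qquad b^2+2b=2.$$

\paragraph{Data gathering and estimation.}
Let $N^\vartheta_k(s,a)$ be the number of visits of group $\vartheta$ to $(s,a)$ before episode $k$. Let $\hat\mu^\vartheta_k,\hat p^\vartheta_k,\hat r^\vartheta_k$ be the empirical estimates. Put
$$\rad(N)=\sqrt{2S\ln(10SN/\delta)/N},\qquad \rad(0)=\infty.$$
Let $\cM_0$ be the class of all positive models. If a lower bound $C$ on the true initial and transition probabilities is known, we may instead use the \emph{restricted class} of models that obey it. The confidence set $\cM_k$ consists of the models in $\cM_{k-1}$ such that, for all $\vartheta,s,a$,
$$\|\mu^\vartheta-\hat\mu^\vartheta_k\|_1\le\rad(k-1),\qquad
\max\big\{\|(p^\vartheta-\hat p^\vartheta_k)(\cdot|s,a)\|_1,\ |(r^\vartheta-\hat r^\vartheta_k)(s,a)|\big\}\le\rad(N^\vartheta_k(s,a)).$$

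\paragraph{Optimistic value and width.}
Define
$$U_k=\sup_{M\in\cM_k}\OPT(M),\qquad
w_k(\bpi)=\sup_{M,M'\in\cM_k}\max\big\{|J_M(\bpi)-J_{M'}(\bpi)|,\ |V_M(\bpi)-V_{M'}(\bpi)|\big\}.$$
The \emph{width} $w_k(\bpi)$ is at most $1$ and is nonincreasing in $k$.

\paragraph{Algorithm.}
The algorithm runs in phases $j=1,2,\dots$ with accuracies $\epsilon_j=2^{-j}$. In episode $k$ of phase $j$, put $i=\lfloor bj\rfloor$, and call $M\in\cM_k$ a \emph{contender} if
$$\OPT(M)\ge U_k-\epsilon_j^{\,b}\qquad\text{and}\qquad w_k(\bpi_M)>\epsilon_j.$$
Apply the first of the following rules whose condition holds.\footnote{All sets involved are semialgebraic, so the choices can be made measurably. If $\cM_k$ is empty, play any policy.}
\begin{enumerate}
\item \emph{Closing episode.} If there is no contender, choose $M\in\cM_k$ with $\OPT(M)\ge U_k-\epsilon_j$. Store $U^{(j)}=U_k$ and the \emph{anchor} $\bpi^{(j)}=\bpi_M$. Play $\bpi^{(j)}$ and move to phase $j+1$.
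\item \emph{Direct episode.} If some contender $M$ has $w_k(\bpi_M)\le\epsilon_i$, play $\bpi_M$.
\item \emph{Funded episode.} Otherwise play the old anchor $\bpi^{(i)}$ with one change. In both groups, replace its last rule $\pi_H$ by $(1-\lambda)\pi_H+\lambda/2$, where $\lambda=\min\{1,H\epsilon_i^{\,b}\}$.
\end{enumerate}
Since $\epsilon_0=1$, a funded episode has $1\le i<j$, so its anchor exists.

\section{Theoretical Analysis}

The reward regret and the fairness violation of episode $k$ are the quantities bounded in~\cite{deng}:
$$\Reg(k)=\OPT(M^*)-J_{M^*}(\bpi_k),\qquad \Vio(k)=V_{M^*}(\bpi_k).$$
All statements apply to both DP and EqOpt. They are proved in Appendix~\ref{app:proofs}.

\subsection{Choice of quantities}

\paragraph{Choice of the radius.}
\begin{definition}[Validity]
The confidence sets are valid if $M^*\in\cM_k$ for all $k$.
\end{definition}
\begin{lemma}\label{lem:valid}
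If $M^*\in\cM_0$, the confidence sets are valid with probability at least $1-\delta/2$.
\end{lemma}

\paragraph{Choice of $\lambda$.}
The optimistic value can drop abruptly when the leading policy turns out to be slightly unfair. The new contenders may then be too uncertain to play. Such a contender can appear only if the optimistic value has fallen by about $\epsilon_i^b$ since phase $i$. In that case the old anchor earns about $\epsilon_i^b$ more than the fair optimum. A funded episode spends this surplus on random decisions at the last step, where they cannot increase any gap.

\begin{lemma}\label{lem:phase}
If the confidence sets are valid, every episode $k$ of phase $j$ satisfies $\Reg(k)\le5\epsilon_j^b$ and $\Vio(k)\le2\epsilon_j^b$.
\end{lemma}

\paragraph{Choice of $b$.}
Informally, phase $j$ needs about $\epsilon_j^{-2}$ direct episodes. Funded episodes collect samples at rate about $\epsilon_j^{b^2}$, and they stop once about $\epsilon_j^{-2b}$ samples are available. The two durations agree when $b^2+2b=2$.

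\subsection{Main theorems}

We keep only condition (a) of~\cite{deng}. There the initial distribution is the transition out of a dummy start state, so we include it in the condition.

\begin{assumption}\label{ass}
There is $C>0$ such that $\mu^\vartheta(s')\ge C$ and $p^\vartheta(s'|s,a)\ge C$ in $M^*$, for all $\vartheta,s,a,s'$.
\end{assumption}

Let $q=1$ for DP and $q=SC/2$ for EqOpt. Put
$$\tau=\min\Big\{H,\frac1{SC}\Big\},\qquad L_k=\ln\frac{10SHk}{\delta},\qquad B_k=\frac{2^{12}\tau^2S^2L_k^2}{q^2C}.$$
Thus $B_k\le2^{12}L_k^2/C^3$ for DP and $B_k\le2^{12}L_k^2/C^5$ for EqOpt.

\paragraph{Reward regret and fairness violation.}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, with probability at least $1-\delta$, the algorithm satisfies, for all $k\ge1$,
$$\max\{\Reg(k),\Vio(k)\}\le5\max\bigg\{\Big(\frac{6B_k}{kH}\Big)^{\frac{\sqrt3-1}{2}},\ \Big(\frac{6B_k}{k}\Big)^{\frac12}\bigg\}.$$
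\end{theorem}

For very large $k$, funded episodes cease and the rate improves. Let $\Lambda=2^H$ for DP and $\Lambda=(1+C^{-2})^H$ for EqOpt.

\begin{theorem}\label{thm:fast}
Suppose that Assumption~\ref{ass} holds and, for EqOpt, that the restricted class is used. On the event of Theorem~\ref{thm:main}, every $k$ with $k\ge6B_k(2\Lambda)^{10}$ satisfies
$$\Reg(k)\le5\Lambda\sqrt{\frac{6B_k}{kH}},\qquad \Vio(k)\le2\sqrt{\frac{6B_k}{kH}}.$$
\end{theorem}

\paragraph{Optimality of the exponent.}

\begin{theorem}\label{thm:lower}
There is an absolute constant $n_0$ with the following property. For integers $n\ge n_0$ and $m\ge2$, let
$$S=2n+2,\qquad C=\frac1{400n},\qquad H=\lceil11n\ln m\rceil,\qquad p_\alpha=p_\beta=\frac12.$$
For every algorithm there is a model satisfying Assumption~\ref{ass} with these parameters in which, with probability at least $1/(5n)$, some episode $k\in(m^n,m^{2n}]$ has
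$$\max\{\Reg(k),\Vio(k)\}>\frac{k^{-(\sqrt3-1)/2}}{6400\,m\,n^3H}.$$
\end{theorem}

For $m=2$, the parameters $S$, $1/C$ and $H$ are $\cO(\log k)$. On these models Theorems~\ref{thm:main} and~\ref{thm:lower} agree up to powers of $\log k$. Fixing $n$ and letting $m$ grow shows that the exponential dependence in Theorem~\ref{thm:fast} cannot be removed.

\begin{corollary}\label{cor:exp}
For every $a>(\sqrt3-1)/2$ there are positive constants $S,C,\delta,c_0$ with the following property. Suppose that for each $H$ some algorithm guarantees, in every model with $S$ states satisfying Assumption~\ref{ass} with constant $C$, that with probability at least $1-\delta$,
$$\max\{\Reg(k),\Vio(k)\}\le F(H)\,k^{-a}\qquad\text{for all }k\ge F(H).$$
Then $F(H)\ge e^{c_0H}$ for infinitely many $H$.
\end{corollary}

\section{Discussion}

\subsection{Cumulative guarantees}
The exponent $(\sqrt3-1)/2$ is the price of protecting every episode. Consider a learner that always plays $\bpi_M$ for some $M\in\cM_k$ with $\OPT(M)\ge U_k-1/k$. Both of its errors are at most $w_k(\bpi_k)+1/k$. The count of direct episodes in Appendix~\ref{app:main} applies to this learner too. It shows that at most $2B_K/\epsilon^2$ of the first $K$ episodes have width above $\epsilon$. The cumulative errors are therefore $\cO(\sqrt{B_KK})$, without cancellations. So, with polynomial dependence on $H$, the rate $k^{-1/2}$ is attainable on average over episodes but not in all of them.

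\subsection{Limitations}
Our results are statistical. Like the method of~\cite{deng}, the algorithm solves non-convex programs. Ours also range over models, and we claim no bound on the running time. We do not claim that the powers of $H$, $S$ and $C$ are optimal. The lower bound concerns the protocol of~\cite{deng}, with one memoryless policy per episode, and the models allowed by Assumption~\ref{ass}. The subclass that also satisfies (b) is easier, as Appendix~\ref{app:assumption} shows.

\appendix

\section{Discussion of the Removed Assumption}\label{app:assumption}

\paragraph{Condition (b) is restrictive.}
Suppose that an optimal DP policy satisfies (b). Fix a group, and let $d$ be the law of its feature at step $H$. Add $t/d(x)$ to $\pi_H(1|x)$ and subtract $t/d(x')$ from $\pi_H(1|x')$. For small $t$ of either sign, the result is a fair policy. Optimality therefore forces $\bE[r(s_H,1)-r(s_H,0)\mid x_H=x]$ to be the same for all $x$.

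\paragraph{Condition (b) makes exploration unnecessary.}
Suppose that Assumption~\ref{ass} and (b) hold, and that $\tilde C$ is known. Consider the pairs $(M,\bpi)$ in which $M\in\cM_k$, $\bpi$ is fair in $M$, and all action probabilities are at least $\tilde C$. Play the policy of a pair whose value $J_M(\bpi)$ is within $1/(kH)$ of the supremum. Under validity the true optimal pair is eligible, so both errors are at most $w_k(\bpi_k)+1/(kH)$. In Lemma~\ref{lem:width} below, every exposure is at least $\tilde CH(k-1)$. Hence $w_k(\bpi_k)\le\sqrt{B_k/(\tilde CkH)}$ for all $k\ge2$, with probability at least $1-\delta$.

\section{Omitted proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:valid}}

Generate the outcomes of successive visits to each $(\vartheta,s,a)$ from an i.i.d.\ sequence drawn in advance. The empirical distribution of $N$ i.i.d.\ samples on $S$ points satisfies $\bP(\|\hat p-p\|_1\ge t)\le2^Se^{-Nt^2/2}$~\cite{weissman}. At $t=\rad(N)$ this is at most $(\delta/(5SN))^2$, because $S\ge2$. Hoeffding's inequality gives the same bound for a mean reward. There are $8S+2\le9S$ estimated objects. A union bound over these objects and over $N\ge1$ gives failure probability at most $18\delta^2/(25S)\le\delta/2$. \qed

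\subsection{Proof of Lemma~\ref{lem:phase}}

Validity gives $\OPT(M^*)\le U_k$. It also gives, for every $M\in\cM_k$,
\begin{equation}\label{eq:transfer}
J_{M^*}(\bpi_M)\ge\OPT(M)-w_k(\bpi_M),\qquad V_{M^*}(\bpi_M)\le w_k(\bpi_M).
\end{equation}
Note that $\epsilon_j\le\epsilon_j^b\le\epsilon_i\le2\epsilon_j^b$ for $i=\lfloor bj\rfloor$.

\emph{Closing episodes.} The chosen model meets the first condition for a contender, so it fails the second. Thus $w_k(\bpi^{(j)})\le\epsilon_j$, and every $M'\in\cM_k$ satisfies
\begin{equation}\label{eq:anchor}
J_{M'}(\bpi^{(j)})\ge U^{(j)}-2\epsilon_j,\qquad V_{M'}(\bpi^{(j)})\le\epsilon_j.
\end{equation}
Taking $M'=M^*$ proves the claim.

\emph{Direct episodes.} By \eqref{eq:transfer}, the regret is at most $\epsilon_j^b+\epsilon_i$ and the violation is at most $\epsilon_i$.

\emph{Funded episodes.} There is a contender $M$ with $w_k(\bpi_M)>\epsilon_i$. When phase $i$ closed, $M$ was in the confidence set and the width of $\bpi_M$ exceeded $\epsilon_i$. Since there was no contender then, $\OPT(M)<U^{(i)}-\epsilon_i^b$. Hence
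$$\OPT(M^*)\le U_k\le\OPT(M)+\epsilon_j^b<U^{(i)}-\epsilon_i^b+\epsilon_j^b.$$
Changing the last rule lowers the value by at most $\lambda/H\le\epsilon_i^b$. By \eqref{eq:anchor} for phase $i$, we have $J_{M^*}(\bpi_k)\ge U^{(i)}-2\epsilon_i-\epsilon_i^b$. The regret is therefore at most $\epsilon_j^b+2\epsilon_i\le5\epsilon_j^b$. The change multiplies the gap at step $H$ by $1-\lambda$ and leaves the other gaps unchanged. So the violation is at most $\epsilon_i$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

We first bound the widths. Let $\iota=(\vartheta,x,a)$ range over the $2S$ triples of a group, a feature and an action. Define
$$\phi_\iota(\bpi)=\sum_{h=1}^H\pi^\vartheta_h(a|x),\qquad E_k(\iota)=\sum_{t<k}\phi_\iota(\bpi_t).$$
We call $E_k(\iota)$ the \emph{exposure} of $\iota$. Note that $\sum_\iota\phi_\iota(\bpi)=SH$ and $1+E_k(\iota)\le kH$.

\begin{lemma}\label{lem:width}
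Under Assumption~\ref{ass}, for any learner, the following holds with probability at least $1-\delta$. The confidence sets are valid and, for all $k$ and $\bpi$,
$$w_k(\bpi)^2\le\frac{B_k}{4SL_kH}\sum_\iota\frac{\phi_\iota(\bpi)}{1+E_k(\iota)}.$$
\end{lemma}

\begin{proof}
\emph{Counts.} Fix $\vartheta$, $s=(x,y)$ and $a$, and let $\iota=(\vartheta,x,a)$. Let $X_{t,h}$ indicate a visit to $(s,a)$ at step $h$ of episode $t$. Given the past before that state is drawn, the visit has probability at least $\xi_{t,h}=C\pi^\vartheta_{t,h}(a|x)$. So $e^{-X_{t,h}}$ has conditional mean at most $1-(1-e^{-1})\xi_{t,h}\le e^{-\xi_{t,h}/2}$, and $\exp\big(\sum(\xi_{t,h}/2-X_{t,h})\big)$ is a nonnegative supermartingale started at $1$. By Ville's inequality, it ever exceeds $10S/\delta$ with probability at most $\delta/(10S)$. There are $4S$ choices of $(\vartheta,s,a)$. With probability at least $1-\delta/2$, all of them satisfy
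$$N^\vartheta_k(s,a)\ge CE_k(\iota)/2-L_k\qquad\text{for all }k.$$
We work on this event and that of Lemma~\ref{lem:valid}. Put
$$\gamma_\iota=\sqrt{\frac{8SL_k}{C(1+E_k(\iota))}}.$$
If $C(1+E_k(\iota))\le8L_k$, then $\gamma_\iota\ge1$. Otherwise $N^\vartheta_k(s,a)\ge C(1+E_k(\iota))/4$. In both cases $\min\{1,\rad(N^\vartheta_k(s,a))\}\le\gamma_\iota$. So at $(\vartheta,s,a)$, any $M\in\cM_k$ differs from $M^*$ by at most $\gamma_\iota$ in total variation and by at most $2\gamma_\iota$ in mean reward.

\emph{Propagation.} Fix $M\in\cM_k$, $\bpi$ and $\vartheta$. Let $d_h$ and $d_h^*$ be the laws of $s_h^\vartheta$ in $M$ and $M^*$, and put
$$t_h=\TV(d_h,d_h^*),\qquad f_h=\max_x\sum_a\pi^\vartheta_h(a|x)\gamma_{(\vartheta,x,a)},\qquad F^\vartheta=\sum_{h=1}^Hf_h.$$
Since $\gamma_\iota\ge\sqrt{8SL_k/(kH)}$, we have $t_1\le\min\{1,\rad(k-1)\}\le\sqrt{4SL_k/k}\le F^\vartheta$. Let $K_h$ and $K_h^*$ be the state transition matrices under $\pi^\vartheta_h$. Then
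$$d_{h+1}-d^*_{h+1}=(d_h-d_h^*)K_h^*+d_h(K_h-K_h^*).$$
All entries of $K_h^*$ are at least $C$, so it contracts total variation by the factor $1-SC$. Hence $t_{h+1}\le(1-SC)t_h+f_h$, and
$$\sum_{h=1}^Ht_h\le\tau(t_1+F^\vartheta)\le2\tau F^\vartheta.$$

\emph{Values and rates.} The expected rewards at step $h$ differ by at most $t_h+2f_h$. The acceptance rates differ by at most $t_h/q$. This is clear for DP. For EqOpt, let $\varrho$ and $\varrho^*$ be the two rates. The function $(x,y)\mapsto y(\pi_h^\vartheta(1|x)-\varrho)$ takes values in $[-\varrho,1-\varrho]$. Its mean is $0$ under $d_h$ and $d_h^*(y=1)(\varrho^*-\varrho)$ under $d_h^*$. The two means differ by at most $t_h$, and $d^*_h(y=1)\ge q$.

It follows that $|J_M-J_{M^*}|$ and $|V_M-V_{M^*}|$ are at most $4\tau(F^\alpha+F^\beta)/(qH)$. The width is at most twice this. By Jensen's inequality, $f_h^2\le\sum_{x,a}\pi_h^\vartheta(a|x)\gamma_{(\vartheta,x,a)}^2$. By Cauchy--Schwarz, $(F^\alpha+F^\beta)^2\le2H\sum_\iota\phi_\iota(\bpi)\gamma_\iota^2$. Therefore
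$$w_k(\bpi)^2\le\frac{2^{10}\tau^2SL_k}{q^2CH}\sum_\iota\frac{\phi_\iota(\bpi)}{1+E_k(\iota)},$$
which is the stated bound.
\end{proof}

\begin{lemma}\label{lem:time}
On the event of Lemma~\ref{lem:width}, if episode $k$ is in phase $j$, then
$$\epsilon_j\le\max\big\{(6B_k/(kH))^{1/2},\ (6B_k/k)^{1/(2b)}\big\}.$$
\end{lemma}

\begin{proof}
Write $\epsilon=\epsilon_j$, $B=B_k$ and $L=L_k$. The ratio $B_t/L_t$ is nondecreasing, so Lemma~\ref{lem:width} holds with $B$ and $L$ at every $t\le k$. We count the episodes $t\le k$ of each kind. There are at most $j\le\epsilon^{-2b}$ closing episodes.

\emph{Direct episodes.} The potential $\Psi_t=\sum_\iota\ln(1+E_t(\iota))$ is nondecreasing, with $\Psi_1=0$ and $\Psi_{k+1}\le2SL$. A direct episode has $w_t(\bpi_t)>\epsilon$, so
$$\Psi_{t+1}-\Psi_t\ge\ln\Big(1+\sum_\iota\frac{\phi_\iota(\bpi_t)}{1+E_t(\iota)}\Big)\ge\frac12\min\Big\{1,\frac{4SLH\epsilon^2}{B}\Big\}.$$
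Their number is thus at most $4SL+B/(H\epsilon^2)\le B+B/(H\epsilon^2)$.

\emph{Funded episodes.} Each uses an index $i\le bj$, for which $\epsilon_i\ge\epsilon^b$. It therefore adds at least $\lambda_0/2$ to every exposure, where $\lambda_0=\min\{1,H\epsilon^{b^2}\}$. Suppose that there are $\ell\ge1$ funded episodes, and let $t$ be the last. Then $1+E_t(\iota)\ge\ell\lambda_0/2$ for all $\iota$, while some policy has width above $\epsilon^b$. Lemma~\ref{lem:width} gives $\epsilon^{2b}\le B/(\ell\lambda_0)$. Hence
$$\ell\le B\epsilon^{-2b}\big(1+\epsilon^{-b^2}/H\big)=B\epsilon^{-2b}+B/(H\epsilon^2).$$

In total, $k\le3B\epsilon^{-2b}+2B/(H\epsilon^2)$. One of these two terms is at least $k/2$, which proves the lemma.
\end{proof}

Raising the bound of Lemma~\ref{lem:time} to the power $b$ and applying Lemma~\ref{lem:phase} proves Theorem~\ref{thm:main}. \qed

\subsection{Proof of Theorem~\ref{thm:fast}}

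\begin{lemma}\label{lem:repair}
Let $M$ be positive. For EqOpt, suppose also that it obeys the lower bound $C$. Then $\OPT(M)\ge J_M(\bpi)-\Lambda V_M(\bpi)$ for every $\bpi$.
\end{lemma}

\begin{proof}
Let $v_h$ be the gaps of $\bpi$. Let $\chi=1$ for DP and $\chi=1/C$ for EqOpt. We keep $\pi^\alpha$ and repair $\pi^\beta$ at steps $1,\dots,H$ in turn. Let $u_h$ be the total variation distance between the laws of $(s^\beta_h,a^\beta_h)$ under the original and the repaired policy, with $u_0=0$.

At step $h$, the new state law $\tilde d$ is within $u_{h-1}$ of the old one. By the comparison of rates in the proof of Lemma~\ref{lem:width}, and since $1/q\le\chi$, the rule $\pi_h^\beta$ now has gap at most $v_h+\chi u_{h-1}$. Mix it with the rule that always accepts, or the rule that always rejects, until the gap is zero.

The resulting changes $\xi(x)$ in the acceptance probabilities have a common sign. They move the law of $(s_h^\beta,a_h^\beta)$ by $\sum_x\tilde d(x)|\xi(x)|$. For DP this equals the change in the rate. For EqOpt it is at most $\chi$ times that change, because $\tilde d(x,1)\ge C\ge C\tilde d(x)$. Thus
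$$u_h\le(1+\chi^2)u_{h-1}+\chi^2v_h.$$
Summing the geometric series gives $\sum_hu_h\le(1+\chi^2)^H\sum_hv_h$. The repaired policy is fair and loses at most $\frac1H\sum_hu_h\le\Lambda V_M(\bpi)$ in value.
\end{proof}

Let episode $k$ be in phase $j$, and put $\eta=6B_k/k\le(2\Lambda)^{-10}$. Since $1/(2b)-1/2>1/10$ and $2\Lambda\ge\sqrt H$, we have $\eta^{1/(2b)}\le\sqrt{\eta/H}$. Lemma~\ref{lem:time} gives $\epsilon_j\le\sqrt{\eta/H}\le(2\Lambda)^{-5}$. In particular $j\ge2$ and $\epsilon_{j-1}\le(2\Lambda)^{-4}$. As $4(1-b)>1$, this implies $2\Lambda\epsilon_{j-1}\le\epsilon_{j-1}^b$.

Consider the closing episode of phase $j-1$. By \eqref{eq:anchor}, Lemma~\ref{lem:repair} and $\Lambda\ge2$, every model $M$ in its confidence set has
$$\OPT(M)\ge U^{(j-1)}-2\Lambda\epsilon_{j-1}\ge U^{(j-1)}-\epsilon_{j-1}^b.$$
There was no contender, so all the policies $\bpi_M$ had width at most $\epsilon_{j-1}\le\epsilon_{\lfloor bj\rfloor}$. Episode $k$ is therefore not funded, and it plays one of these policies. By \eqref{eq:transfer},
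$$\Vio(k)\le\epsilon_{j-1}=2\epsilon_j,\qquad\Reg(k)\le(2\Lambda+1)\epsilon_{j-1}\le5\Lambda\epsilon_j.$$
Substituting $\epsilon_j\le\sqrt{\eta/H}$ finishes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

In the models below, fairness acts as a quota, and a shortfall against the quota grows exponentially over the episode. A policy has two ways to earn reward. It can use \emph{options}, which create a shortfall of about $v$ and pay about $v^b$. Or it can \emph{commit}, which pays a fixed amount $g$, excludes the options, and requires a bet on an unknown sign. An early commitment is wrong if the population has a small unknown reserve that makes an option fair. A late commitment is wrong because the sign could not be learned in the meantime. Never committing is wrong as well.

Below, ``for large $n$'' means for $n$ above an absolute constant that does not depend on $m$. We use the values $b\approx0.732$ and $b^2\approx0.536$, and the identity $1-b^2/2=b$.

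\subsubsection{The models}

There is one \emph{risky} feature $\fR$ and there are $n$ \emph{safe} features $\fG,\fI,\fZ,\fW,\fO_5,\dots,\fO_n$. To \emph{treat} means to take action $1$ in group $\alpha$ and action $0$ in group $\beta$. To \emph{pass} means to take the other action. Let $T_h^\vartheta$ be the probability of treatment at step $h$, conditioned on $y_h=1$ in the case of EqOpt. The gap at step $h$ is then $|T^\alpha_h+T^\beta_h-1|$.

Put $g=m^{-b^2n}$. We define models $M(\theta,\Delta)$ for $0\le\theta\le C$ and $|\Delta|\le1/4$.

\paragraph{Transitions.}
Let $\sigma$ give mass $1/4$ to each of $(\fR,0)$ and $(\fR,1)$, and mass $1/(4n)$ to each safe state. Let $\nu$ be uniform on $\{(\fG,0),(\fG,1),(\fR,0)\}$, and let $\nu'$ be the point mass at $(\fR,1)$. The \emph{base kernel} draws the next state from
$$\begin{cases}
0.01\,\sigma+0.99\,\nu'&\text{at }(\fR,1)\text{, and at }(\fR,0)\text{ after treating},\\
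0.01\,\sigma+0.99\,\nu&\text{otherwise.}
\end{cases}$$
Group $\beta$ uses the base kernel. Group $\alpha$ uses it with three changes to the next-state distributions.
\begin{itemize}
\item[(K1)] At $(\fI,1)$, under either action, move mass $1/4$ from $(\fR,0)$ to $(\fG,1)$. At $(\fI,0)$, under either action, move mass $1/4$ in the opposite direction.
\item[(K2)] After passing at $(\fI,1)$, also move mass $1/40$ from $(\fG,1)$ to each of $(\fZ,1)$ and $(\fW,1)$.
\item[(K3)] After passing at $(\fO_j,1)$, move mass $1/40$ from $(\fG,0)$ to $(\fZ,0)$, and add $m^{-j}(\nu'-\nu)/40$.
\end{itemize}

\paragraph{Initial distributions.}
Group $\beta$ starts from $\sigma$. Group $\alpha$ has mass $40C$ on $(\fI,1)$ and on each $(\fO_j,1)$, and mass $1/4-\theta$ on $(\fR,1)$. Every other state has mass $C$, except that $(\fG,1)$ takes the remainder, which exceeds $0.6$. Since $0.01/(4n)=C$, Assumption~\ref{ass} holds.

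\paragraph{Rewards.}
Rewards are Bernoulli with mean $1/2+u/8$. Treating at $\fR$ has $u=-1$ in both groups. Passing in group $\alpha$ has the following values of $u$. In all remaining cases $u=0$.
\begin{center}
\begin{tabular}{ccccc}
\toprule
&$\fI$&$\fZ$&$\fW$&$\fO_j$\\
\midrule
$y=0$&$g-1$&$-3$&$\Delta-2$&$-1$\\
$y=1$&$0$&$2$&$1$&$(1+m^{-bj})/40$\\
\bottomrule
\end{tabular}
\end{center}
Let $C\Phi(\bpi)$ be the expected sum of $u$ over all steps and both groups. Then $J(\bpi)=1/2+C\Phi(\bpi)/(16H)$. Let $\Phi^*$ be the maximum of $\Phi$ over fair policies.

\subsubsection{Values of policies}

Fix a policy. In group $\alpha$, let $c$ and $o_j$ be its probabilities of passing at $\fI$ and $\fO_j$ at step $1$. Let $z$ be its probability of passing at $\fZ$ at step $2$, and $\omega_h$ its probability of passing at $\fW$ at step $h$. Put
$$o=\sum_jo_j,\qquad D=\sum_jm^{-j}o_j,\qquad\Gamma=\sum_jm^{-bj}o_j.$$
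Since $\sum_{j\ge5}2^{-bj}\le1/2$ and $o_j\le o_j^b$, we have
\begin{equation}\label{eq:gamma}
\Gamma\le\min\{1/2,\ o,\ nD^b\}.
\end{equation}
Let $\zeta^\vartheta_h$ be the probability of treating at $\fR$ at step $h$. Let $Q$ be the expected number of treatments at $\fR$, summed over both groups. We say that the policy \emph{commits} if $c\ge1/2$.

Write $d_h^\vartheta$ for the law of the state. In group $\alpha$, the definitions give the following masses.
\begin{center}
\begin{tabular}{lccc}
\toprule
State&$h=1$&$h=2$&$h\ge3$\\
\midrule
$(\fI,0)$, $(\fO_j,0)$, $(\fW,0)$&$C$&$C$&$C$\\
$(\fI,1)$, $(\fO_j,1)$&$40C$&$C$&$C$\\
$(\fZ,1)$, $(\fW,1)$&$C$&$(1+c)C$&$\le41C/40$\\
$(\fZ,0)$&$C$&$(1+o)C$&$\ge C$\\
\bottomrule
\end{tabular}
\end{center}
At step $1$, the features $\fO_j$ contribute $\Gamma$ to $\Phi$, and $\fI$ contributes $(g-1)c$. At step $2$, $\fZ$ contributes $z(2c-1-3o)$, and $\fW$ contributes $\omega_2(\Delta-1+c)$. At the other steps the contributions of these features are nonpositive, and that of $\fW$ is at most $-\omega_h/2$. Therefore
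\begin{equation}\label{eq:phi}
\Phi\le\Gamma+gc-c(1-z)-z(1-c)-3zo+\omega_2(\Delta-1+c)-\frac12\sum_{h\ne2}\omega_h-\frac QC.
\end{equation}

Define the \emph{shortfall} $e_h^\vartheta=d_h^\vartheta(\fR,1)-1/4$. Then $e_1^\alpha=-\theta$, $e_1^\beta=0$, and
\begin{equation}\label{eq:rec}
e^\vartheta_{h+1}=0.99\big(e_h^\vartheta+\zeta_h^\vartheta d_h^\vartheta(\fR,0)\big)+D_h^\vartheta.
\end{equation}
Here $D_h^\vartheta\in[0,C]$ is the contribution of (K3), with $D_1^\alpha=CD$ and $D_h^\beta=0$.

Consider three classes of states: the safe states with $y=0$, the safe states with $y=1$, and $(\fR,0)$. Each of $\sigma,\nu,\nu'$ gives the three classes equal mass, and (K2) and (K3) preserve this equality. The two parts of (K1) cancel whenever $(\fI,0)$ and $(\fI,1)$ have equal mass. Hence
\begin{equation}\label{eq:classes}
\text{each of the three classes has mass }1/4-e_h^\vartheta/3,
\end{equation}
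for all $h$ in group $\beta$ and for $h\ge3$ in group $\alpha$. At step $2$ in group $\alpha$, the masses are those of \eqref{eq:classes} with $39C/4$ moved from $(\fR,0)$ to the safe class with $y=1$.

\begin{lemma}\label{lem:compare}
(i) In $M(Cm^{-j}/0.99,0)$, where $5\le j\le n$, we have $\Phi^*\ge m^{-bj}$.
(ii) In $M(0,\Delta)$ we have $\Phi^*\ge g+\max\{\Delta,0\}$.
(iii) In every $M(\theta,\Delta)$, a policy that commits has $\Phi\le g+\Delta\omega_2$.
\end{lemma}

\begin{proof}
For (i) and (ii), both groups always pass at $\fR$. Group $\alpha$ treats at all safe features, with the following exceptions. In (i) it passes at $\fO_j$ at step $1$. In (ii) it passes at $\fI$ at step $1$ and at $\fZ$ at step $2$, and also at $\fW$ at step $2$ if $\Delta>0$. These choices give the stated values of $\Phi$. By \eqref{eq:rec}, $e^\alpha_h=0$ for $h\ge2$ and $e_h^\beta=0$ for all $h$.

We check that $T_h^\alpha\ge1/2$ for both fairness notions. At step $1$, the state $(\fG,1)$ is treated and has mass above $0.6$. At step $2$, the passed safe states have mass at most $6C$, of which at most $4C$ has $y=1$. For DP, the treated mass is at least $1/2+39C/4-6C\ge1/2$. For EqOpt, the treated mass with $y=1$ is at least $1/4+39C/4-4C$. This exceeds the passed mass with $y=1$, which is at most $1/4+4C$. For $h\ge3$, \eqref{eq:classes} gives $T^\alpha_h=1/2$.

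Let group $\beta$ treat at all safe features with probability $2(1-T_h^\alpha)\in[0,1]$. This does not affect $\Phi$. By \eqref{eq:classes}, $T_h^\beta=1-T_h^\alpha$, so the policy is fair.

For (iii), \eqref{eq:gamma} and $c\ge1/2$ give $\Gamma\le c(1-z)+3zo$. Now apply \eqref{eq:phi}.
\end{proof}

Put $\rho_k=k^{-b/2}/(mn^2)$. Say that a policy \emph{fails at $k$} in a model if its regret or its violation exceeds $C\rho_k/(16H)$. This is the threshold in the theorem. A policy that does not fail has $\Phi\ge\Phi^*-\rho_k$, and each of its gaps is at most $C\rho_k/16$. Let $M_0=M(0,0)$.

\begin{lemma}\label{lem:uncommitted}
Let $n$ be large and $k\le m^{2n}$. If a policy does not commit and does not fail at $k$ in $M_0$, then
$$g+\frac12\sum_{h=1}^H\omega_h\le\frac18k^{-b^2/2}.$$
\end{lemma}

\begin{proof}
As $c<1/2$, we have $c(1-z)+z(1-c)\ge c\ge gc$. Lemma~\ref{lem:compare}(ii) and \eqref{eq:phi} give
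\begin{equation}\label{eq:budget}
g+\frac12\sum_h\omega_h+\frac QC\le\Gamma+\rho_k.
\end{equation}
In particular $Q\le C$. By \eqref{eq:rec}, $0\le e_h^\vartheta\le Q+100C\le0.15$ for all $h$. By \eqref{eq:classes}, $d_h^\vartheta(\fR,0)\ge1/5$ for $h\ge3$.

Fix $3\le h<H$. By \eqref{eq:classes}, the probability of a safe feature is $1/2-2e_h^\vartheta/3$. Conditioned on $y=1$, it is
$$\frac{1/4-e_h^\vartheta/3}{1/2+2e_h^\vartheta/3}\le\frac12-\frac23e_h^\vartheta.$$
So $T_h^\vartheta\le1/2-2e_h^\vartheta/3+\zeta_h^\vartheta$ for both fairness notions. Let $e_h=e_h^\alpha+e_h^\beta$ and $v=C\rho_k/16$. The gap is at most $v$, so $\zeta_h^\alpha+\zeta_h^\beta\ge2e_h/3-v$. Then \eqref{eq:rec} gives
$$e_{h+1}\ge0.99\Big(e_h+\frac15\Big(\frac23e_h-v\Big)\Big)\ge1.1\,e_h-\frac v5.$$
Equivalently, $e_{h+1}-2v\ge1.1(e_h-2v)$. Since $e_H\le1$, it follows that $e_3\le2v+1.1^{3-H}$.

The choice of $H$ gives $1.1^{-H}\le m^{-n}$, while $\rho_k\ge m^{-bn-1}n^{-2}$. So $1.1^{3-H}\le C\rho_k/2$ for large $n$, and $e_3\le5C\rho_k/8$. On the other hand, \eqref{eq:rec} gives $e_3\ge0.99\,CD$. Thus $D\le\rho_k$. By \eqref{eq:gamma}, the right side of \eqref{eq:budget} is at most
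$$2n\rho_k^b\le2n^{1-2b}k^{-b^2/2}\le k^{-b^2/2}/8$$
for large $n$.
\end{proof}

\subsubsection{Change of measure}

Fix an algorithm, and write $\bP_0$ for its law in $M_0$. Let $\kappa$ be the first $k>m^n$ such that $\bpi_k$ commits or fails at $k$ in $M_0$. Both conditions are properties of $\bpi_k$ alone, so $\kappa$ is defined whichever model generates the data. At $k=m^{2n}$ we have $k^{-b^2/2}=g$. Lemma~\ref{lem:uncommitted} therefore shows that $\kappa\le m^{2n}$ always.

If $\bpi_\kappa$ fails in $M_0$ with $\bP_0$-probability at least $1/2$, the theorem holds with $M_0$. Otherwise $\bpi_\kappa$ commits with probability at least $1/2$. Split this event according to the integer $j\in(n/2,n]$ with $m^{2j-2}<\kappa\le m^{2j}$, and according to whether $\bpi_\kappa$ has $\omega_2\ge1/2$. One of the at most $2n$ parts is an event $\cE$ with $\bP_0(\cE)\ge1/(4n)$. Fix $\cE$ and its index $j$. On $\cE$,
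\begin{equation}\label{eq:rho}
\rho_\kappa\le m^{-bj}/n^2.
\end{equation}

The event $\cE$ is determined by the algorithm's random seed and the data from the episodes before $\min\{\kappa,m^{2j}\}$. We now choose a model $M_1$ in which $\bpi_\kappa$ fails on $\cE$. Let $\mathrm{KL}$ be the relative entropy of the law of this stopped record in $M_0$ with respect to its law in $M_1$. By the chain rule, $\mathrm{KL}$ is the expected sum, under $\bP_0$, of the conditional relative entropies of the observations. We bound each of these by the $\chi^2$ divergence.

\emph{Early commitment: $j\le bn-2$.} Take $M_1=M(\theta,0)$ with $\theta=Cm^{-j}/0.99$. Here $g\le m^{-bj-2b}\le m^{-bj}/2$. By Lemma~\ref{lem:compare}(i) and (iii) and by \eqref{eq:rho}, on $\cE$ we have
$$\Phi^*-\Phi(\bpi_\kappa)\ge m^{-bj}/2>\rho_\kappa\qquad\text{in }M_1.$$
The two models differ only in the initial masses of $(\fR,1)$ and $(\fG,1)$ in group $\alpha$. Hence
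$$\mathrm{KL}\le m^{2j}\theta^2\Big(\frac1{1/4-\theta}+\frac1{0.6}\Big)\le7C^2.$$

\emph{Late commitment: $j>bn-2$.} Take $M_1=M(0,\Delta)$ with $|\Delta|=\sqrt C\,m^{-bj}$. Let $\Delta$ be negative if $\omega_2\ge1/2$ on $\cE$, and positive otherwise. By Lemma~\ref{lem:compare}(ii) and (iii) and by \eqref{eq:rho}, on $\cE$ we have, for large $n$,
$$\Phi^*-\Phi(\bpi_\kappa)\ge\frac{|\Delta|}2=\frac{m^{-bj}}{40\sqrt n}>\rho_\kappa\qquad\text{in }M_1.$$
The two models differ only in the reward for passing at $(\fW,0)$ in group $\alpha$. Its means are $1/4$ and $1/4+\Delta/8$, so each such observation contributes at most $\Delta^2$. Given its policy, an episode contains $C\sum_h\omega_h$ such observations in expectation. For $k\le m^n$ we use $\sum_h\omega_h\le H$. For $m^n<k<\kappa$ we use Lemma~\ref{lem:uncommitted}. This gives
$$\mathrm{KL}\le C\Delta^2\Big(Hm^n+\frac14\sum_{k\le m^{2j}}k^{-b^2/2}\Big)\le C\Delta^2\Big(Hm^n+\frac{m^{2bj}}{4b}\Big),$$
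where the last step uses $1-b^2/2=b$. Since $2bj>1.07n-3$, we have $Hm^n\le m^{2bj}/2$ for large $n$. Hence $\mathrm{KL}\le C\Delta^2m^{2bj}=C^2$.

In both cases, Pinsker's inequality shows that the probability of $\cE$ in $M_1$ is at least
$$\frac1{4n}-\sqrt{\frac{7C^2}2}\ge\frac1{4n}-\frac1{200n}\ge\frac1{5n}.$$
On $\cE$, the episode $\kappa\in(m^n,m^{2n}]$ fails in $M_1$. \qed

\subsection{Proof of Corollary~\ref{cor:exp}}

Let $\gamma=a-b/2>0$ and fix an integer $n\ge\max\{n_0,2/\gamma\}$. Take $S$ and $C$ from Theorem~\ref{thm:lower}, and let $\delta=1/(6n)$. For each $m\ge2$ let $H=\lceil11n\ln m\rceil$. Since $\delta<1/(5n)$, the assumed guarantee and the event in Theorem~\ref{thm:lower} hold together with positive probability. So there is $k>m^n$ such that $k<F(H)$ or $F(H)k^{-a}>k^{-b/2}/(6400\,mn^3H)$. As $m\le m^{\gamma n/2}$, we obtain
$$F(H)\ge\min\Big\{m^n,\ \frac{m^{\gamma n/2}}{6400\,n^3H}\Big\}.$$
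Finally, $m^n\ge e^{(H-1)/11}$. Letting $m\to\infty$ proves the claim with $c_0=\min\{1,\gamma/2\}/12$. \qed

\end{document}
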